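# Wrong Together, Still Uncertified: The Regret of Certifying Theory of Mind from Low-Order Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinator can decide whether to act on a theory-of-mind module by measuring how often up to $k$ of its $P$ beliefs are wrong together. Beaumaster and Schrater proved that such a certificate is right for every module only if the task has no interaction above order $k$. Their theorem does not determine the cost of a wrong decision, and for $k\ge2$ its two witnesses cannot both have positively associated errors. We determine the cost and show that it survives positive dependence. On every normalized task, the minimax regret is within a factor of 11 of the uniform distance from the benefit to polynomials of degree $k$. This holds even for modules that are equally accurate on every belief and whose errors increase with independent causes. Association lowers the regret by at most an explicit factor, which is optimal. On monotone supermodular or submodular tasks, certificates of order $o(P)$ are in the worst case asymptotically no better than not measuring at all, and regret $\epsilon$ takes $2^{(1-\Theta(\epsilon\log(1/\epsilon)))P}$ continuous scores, however they are chosen in advance. On tasks built from units of at most $m$ beliefs, the sharp rate is $m/k^2$.

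## 1 Introduction

Before a coordinator acts on a module's beliefs about its teammates, someone has to decide that acting beats deferring. Beaumaster and Schrater [1] ask what that decision must be based on. Their main theorem (Theorem 2 of [1]) says that joint error rates up to order $k$ suffice for every module exactly when wrong beliefs interact in groups of at most $k$. We strengthen it, for three reasons.

The first is size. The theorem treats a negligible interaction and a decisive one alike. A user of the certificate needs to know how much benefit a wrong decision can forfeit.

The second is dependence. The modules that motivate [1] have positively associated errors, but the two modules in the proof share the order-$k$ rates of independent errors. Uncorrelated associated variables are independent [2], so for $k\ge2$ these two modules cannot both be associated. This leaves open whether a second-order certificate could be right on all associated modules.

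The third is structure. The sign results of [1] concern tasks where damage overlaps or compounds. Such tasks might be certified well at low order, even when they cannot be certified perfectly.

**Contributions.** (1) An exact formula for the minimax regret, with a rule that attains it (§3). (2) Bounds that match up to a constant on every normalized task and hold for positively dependent modules, together with the exact worst-case factor that association can save (§4). (3) The number of scores needed when damage overlaps or compounds (§5). (4) The sharp rate for the unit tasks of [1] (§5). Table 1 compares these with the earlier theorem, and §2 credits the tools.

*Table 1. What changes. $E_k$ is the uniform distance from the benefit to polynomials of degree $k$.*

| Question | Theorem 2 of [1] | This paper |
|---|---|---|
| Regret on a normalized task | positive iff $E_k>0$ | between $E_k/11$ and $E_k$ (Theorem 1) |
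| Associated errors | not covered for $k\ge2$ | optimal factor, $1/2$ on normalized tasks (Theorem 1) |
| Accuracies at which the sign is undetermined | some, width not determined | can be almost all at which acting could pay (Corollary 2) |
| Statistics | joint error rates | all continuous scores (Theorem 2) |
| Units of size $m$ | no rate | $\Theta(\min\{1,m/k^2\})$ for $k\le cm$ (Theorem 3) |

## 2 Related work

**Expectations from low-order rates.** Bounding an expectation from intersection probabilities is a linear program [3]. Approximate inclusion–exclusion studies it for unions [4, 5] and for symmetric Boolean functions [6, 7]. Its duality with uniform polynomial approximation is developed in [6, 8], and we use it as a known tool. These works put no dependence constraint on the laws. Minimax regret under partial identification is also standard [9].

**Positive dependence.** Association is due to Esary, Proschan and Walkup [10], and Poisson common shocks to Marshall and Olkin [11]. Laws made of a bottom element, an antichain and a top element appear in the work of Kahn [12] and Gladkov [13] on the difference between association and monotone dependence on independent variables. Lemma 2 uses that shape to carry lower bounds into both classes.

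**Submodular functions.** Bounded submodular functions have low-degree approximations on average under the uniform law [14]. Bounded independence can nevertheless misjudge their expectations [15]. Balcan and Harvey [16] construct matroids with freely chosen high and low ranks on many sets, and deduce that submodular functions have no short sketches. Lemma 4 is their construction in rank form. Packing and dimension counting give related lower bounds for functions of bounded sensitivity [17]. Theorem 2 concerns summaries of a law. It allows nonlinear summaries, keeps both witnesses positively dependent, and has a matching upper bound, which uses a fractional version of asymmetric covering codes [18].

## 3 The regret and what sets it

**Setup.** An *error pattern* is the set $X\subseteq[P]$ of wrong beliefs. A *module* is a law $\mu$ on patterns, and $F(\mu)$ denotes $\mathbb E_\mu F(X)$. A *task* is a benefit function $B$ on patterns with

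$$G=B(\emptyset)>0,\qquad H=-B([P])>0,$$

which is the hypothesis of [1]. Put $\gamma=\min(G,H)/\|B\|_\infty$. The task is *normalized* if $G=H=\|B\|_\infty=1$.

Write $B(X)=\sum_{S\subseteq X}\beta(S)$. The degree of $B$ is the largest $|S|$ with $\beta(S)\ne0$, and

$$E_k(B)=\min_{\deg p\le k}\|B-p\|_\infty .$$

The *order-$k$ rates* of $\mu$ are the numbers $\mu(X\supseteq S)$ for $1\le|S|\le k$, where $1\le k\le P$. We write $\mu\sim_k\nu$ if two modules have the same order-$k$ rates. Equivalently, $p(\mu)=p(\nu)$ whenever $\deg p\le k$.

A *summary* of dimension $d$ is a continuous map $\Sigma$ from modules to $\mathbb R^d$. A *rule* knows $B$ and $\Sigma(\mu)$ and either acts or defers. Its regret is $(-B(\mu))_+$ if it acts and $B(\mu)_+$ if it defers. Let $R_\Sigma(B)$ be the least worst-case regret of a rule, and write $R_k(B)$ when $\Sigma$ lists the order-$k$ rates.

**Lemma 1 (Regret comes from pairs).** *Over any class of modules, the minimax regret is the supremum of $(\min\{B(\mu),-B(\nu)\})_+$ over pairs in the class with $\Sigma(\mu)=\Sigma(\nu)$.*

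*Proof.* Let $L$ and $U$ be the infimum and supremum of the benefit among modules of the class with a given summary. Acting on that summary risks $(-L)_+$ and deferring risks $U_+$. The best rule takes the smaller. ∎

A randomized rule loses at least half as much on the same pair, so our lower bounds hold for it after halving.

Linear programming duality, with one multiplier for each rate, gives for all functions $F,F'$

$$\max_{\mu\sim_k\nu}\,[F(\mu)-F'(\nu)]=\min_{\deg p\le k}\Big[\max_X(F-p)+\max_X(p-F')\Big].\tag{1}$$

For $F=F'=B$, both sides equal $2E_k(B)$.

**Proposition 1 (The optimal gate).** *$R_k(B)$ is the least $r\ge0$ for which some $\lambda\in[0,1]$ and some $p$ of degree at most $k$ satisfy*

$$\lambda(B-r)\le p\le(1-\lambda)(B+r)\quad\text{on every pattern.}\tag{2}$$

*It is attained by acting iff $p(\mu)>0$, or always acting if $\lambda=0$. In particular, $R_k(B)\le E_k(B)$.*

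*Proof.* Assume (2). If $\lambda=0$, then $B\ge-r$ and always acting has regret at most $r$. If $\lambda>0$, then $p(\mu)>0$ implies $B(\mu)>-r$, and $p(\mu)\le0$ implies $B(\mu)\le r$. So $R_k\le r$.

Conversely, some mixture of $\delta_\emptyset$ and $\delta_{[P]}$ has benefit zero, so the positive part in Lemma 1 can be dropped. The minimax theorem then gives $\lambda\in[0,1]$ with

$$R_k=\max_{\mu\sim_k\nu}[\lambda B(\mu)-(1-\lambda)B(\nu)].$$

Take $p$ from (1). Add a constant to it so that the two maxima are $\lambda R_k$ and $(1-\lambda)R_k$. This is (2) with $r=R_k$.

For the last claim, take $\lambda=1/2$ and let $2p$ be a best approximation to $B$. ∎

The Blind-Spot Gate of [1] uses the truncation $\sum_{S\subseteq X,\,|S|\le2}\beta(S)$ in place of $p$. Truncation needs less knowledge of $B$, but it can be far from optimal. For $P\ge3$, let

$$B(X)=1-2|X|/P+\eta\,\mathbf 1[|X|=2],\qquad \eta=\frac4{P(P-1)}.$$

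The truncation equals $+1$ at $[P]$, so it approves the module that is always wrong and has regret 1. The optimal second-order gate has regret at most $\eta$.

## 4 Positively dependent errors

A module is *associated* if all non-decreasing functions of its pattern have non-negative covariances. It is *common-cause* if its pattern is a non-decreasing function of finitely many independent real variables. Common-cause modules are associated [10]. A module is *even* if all its beliefs have the same accuracy.

Let $R^{\rm as}$ be the minimax regret over associated modules, and $R^{\rm cc}$ the minimax regret over even common-cause modules. Then $R^{\rm cc}\le R^{\rm as}\le R$.

We use two closure properties. First, mixing with $\delta_\emptyset$ or $\delta_{[P]}$ keeps a module even and common-cause, since one more independent cause can override the pattern. Second, *reflection* replaces $X$ by $[P]\setminus X$ and $B$ by $-B([P]\setminus\cdot\,)$. It preserves both classes (negate the causes), the relation $\sim_k$ and the order-$k$ regrets, and it exchanges $G$ with $H$.

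The next lemma shows that a positively dependent module can contain an arbitrary module, with a weight that does not shrink as $P$ grows.

**Lemma 2 (Hiding a module).** *Let $\mu$ be any module.*

*(a) If $u,w,v\ge0$ sum to 1 and $w^2\le4uv$, then $u\delta_\emptyset+w\mu+v\delta_{[P]}$ is associated.*

*(b) The module $\widetilde\mu=e^{-1}\delta_\emptyset+e^{-1}\mu+(1-2e^{-1})\delta_{[P]}$ is common-cause.*

*Proof.* (a) A non-decreasing function is a constant plus a non-negative combination of indicators of increasing events. So it suffices to treat two non-trivial increasing events $\mathcal U,\mathcal V$. Under any law $\pi$,

$$\operatorname{Cov}(\mathbf 1_{\mathcal U},\mathbf 1_{\mathcal V})=\pi(\mathcal U\cap\mathcal V)\,\pi(\mathcal U^c\cap\mathcal V^c)-\pi(\mathcal U\setminus\mathcal V)\,\pi(\mathcal V\setminus\mathcal U).\tag{3}$$

Both events contain $[P]$ and omit $\emptyset$, so the first product is at least $uv$. The factors of the second sum to at most $w$, so it is at most $w^2/4$.

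(b) Give each pattern $A$ an independent Poisson count of mean $\mu(A)$. Output $\emptyset$ if the total count is 0, the pattern that was counted if the total is 1, and $[P]$ otherwise. The output is non-decreasing in the counts and has law $\widetilde\mu$. ∎

**Theorem 1 (What a certificate must lose).** *For every task and every order $k$:*

*(a)*
$$\frac{\gamma}{11}\,E_k(B)\le R_k^{\rm cc}(B)\le R_k^{\rm as}(B)\le R_k(B)\le E_k(B).$$

*(b)*
$$R_k^{\rm as}(B)\ge\kappa\,R_k(B),\qquad \kappa=\frac{2\sqrt{GH}}{(\sqrt G+\sqrt H)^2}.$$

*For each $G,H>0$, no larger constant than $\kappa$ is valid for all $P$, $k$ and tasks with these end values.*

*Proof.* (a) Only the first inequality remains to be proved. By (1), there are $\mu^+\sim_k\mu^-$ whose benefits differ by $2E_k$. Let $\bar\mu$ be the law of $[P]\setminus X$ under $\mu^+$, and put $\sigma^\pm=(\mu^\pm+\bar\mu)/2$. Since $k\ge1$, every belief has accuracy $1/2$ under both $\sigma^+$ and $\sigma^-$.

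By Lemma 2(b), the modules $\widetilde\sigma^\pm$ are even and common-cause. They have the same order-$k$ rates. Their benefits are $b\pm E_k/(2e)$ for some $b$ with $|b|\le\|B\|_\infty$.

If $b\ge0$, give each module weight $t=H/(H+b)$ and put the remaining mass on $[P]$. If $b<0$, use $t=G/(G-b)$ and put the remaining mass on $\emptyset$. The benefits become $\pm tE_k/(2e)$, and $t\ge\gamma/(1+\gamma)\ge\gamma/2$. Lemma 1 and $4e<11$ finish the proof.

(b) Take $\mu\sim_k\nu$ with $B(\mu)\ge R_k$ and $B(\nu)\le-R_k$. Apply Lemma 2(a) to each, with

$$(u,w,v)=\frac{(H,\ 2\sqrt{GH},\ G)}{(\sqrt G+\sqrt H)^2}.$$

The rates still agree. Since $uG=vH$, each benefit is multiplied by $w=\kappa$. Optimality of $\kappa$ is proved in Appendix A. ∎

The linear dependence on $\gamma$ is necessary. With $P=2$, let $B(\{1,2\})=-\gamma$ and $B=1$ elsewhere. Then $E_1=(1+\gamma)/4$, while always acting has regret $\gamma$.

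The qualitative statement also holds under total positivity (MTP$_2$), the condition $\mu(X\cup Y)\mu(X\cap Y)\ge\mu(X)\mu(Y)$. This is the property that [1] reports for its language models' errors about each teammate.

**Corollary 1 (Exact certification under dependence).** *Suppose $\beta(T)\ne0$ for some $|T|>k$. Then two even common-cause modules have the same order-$k$ rates and benefits of opposite signs. So do two even MTP$_2$ modules.*

*Proof.* Here $E_k>0$, so Theorem 1(a) gives the first pair.

For the second, let $\mu_t(X)\propto\exp(|X|^2+t|X|)$. Its benefit tends to $G$ as $t\to-\infty$ and to $-H$ as $t\to\infty$, so it vanishes at some $t$. This module is even and has full support. It satisfies the MTP$_2$ inequality strictly for incomparable $X,Y$, because

$$|X\cup Y|^2+|X\cap Y|^2-|X|^2-|Y|^2=2\,|X\setminus Y|\,|Y\setminus X|.$$

Now use the perturbation of [1]: add $\pm\eta(-1)^{|T|-|X|}$ to the mass of each $X\subseteq T$. This preserves the total mass and the order-$k$ rates, and gives benefits $\pm\eta\beta(T)$. For small $\eta$, both laws remain positive and MTP$_2$. ∎

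## 5 Tasks whose damage has a sign

Call a normalized, non-increasing task *overlapping* if it is supermodular and *compounding* if it is submodular. An overlapping task has the form $B=1-2f$, where $f$ is non-decreasing and submodular, $f(\emptyset)=0$ and $f([P])=1$. A rule that always defers has worst-case regret 1.

We now allow any summary, such as the scores of a benchmark suite. The summary is fixed before the task is known, and the rule may then be tailored to the task. Let $D(P,\epsilon)$ be the least dimension of a summary with $R_\Sigma(B)\le\epsilon$ on every overlapping task. Define $D^{\rm cc}(P,\epsilon)$ likewise from $R^{\rm cc}_\Sigma$. Write $h_2$ for the binary entropy.

**Theorem 2 (How much a certificate must measure).**

*(a) For each $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $P$ and every summary of dimension at most $e^{cP}$, some overlapping task has $R^{\rm cc}_\Sigma(B)\ge1-\epsilon$.*

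*(b) For each $\epsilon\in(0,1/16)$, as $P\to\infty$,*

$$1-h_2(8\epsilon)-o(1)\le\frac{\log_2D^{\rm cc}(P,\epsilon)}P\le\frac{\log_2D(P,\epsilon)}P\le1-\frac{h_2(\epsilon)}4+o(1).$$

*A linear summary achieves the upper bound. Both parts also hold for compounding tasks.*

The proof is in Appendix B. The lower bounds find two modules with equal summaries whose errors come from disjoint families of shocks, and then build a task in which only one family is cheap. The upper bound rests on the next lemma.

**Lemma 3 (Thinning).** *Suppose each pattern $X$ is assigned a random subset $Y\subseteq X$ that contains each $i\in X$ with probability at least $\alpha$. For every overlapping task $B=1-2f$,*

$$\alpha f(X)\le\mathbb E[f(Y)\mid X]\le f(X).\tag{4}$$

*If $\Sigma(\mu)$ determines the law of $Y$ when $X\sim\mu$, then $R_\Sigma(B)\le(1-\alpha)/(1+\alpha)$.*

*Proof.* The left side of (4) is the usual fractional subadditivity. For $i\in X$, let $y_i=f(X\cap[i])-f(X\cap[i-1])\ge0$. These numbers sum to $f(X)$, and submodularity gives $f(Y)\ge\sum_{i\in Y}y_i$. The right side is monotonicity.

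If $\Sigma(\mu)=\Sigma(\nu)$, $B(\mu)\ge r$ and $B(\nu)\le-r$, then

$$\alpha\,\frac{1+r}2\le\alpha f(\nu)\le\mathbb Ef(Y)\le f(\mu)\le\frac{1-r}2.$$

Solve for $r$ and apply Lemma 1. ∎

Taking $X=[P]$ in (4) shows that an even module of accuracy $a$ has benefit in $[-1,2a-1]$. Rates up to an order proportional to $P$ can leave almost all of this interval possible.

**Corollary 2 (Orders and accuracies).**

*(a) As $P\to\infty$, the supremum of $R_k(B)$ over overlapping tasks tends to 1 if and only if $k/P\to0$. The same holds for $R_k^{\rm cc}$.*

*(b) For each $\epsilon\in(0,1)$ there is $c'>0$ such that, for large $P$ and $k\le c'P$, a single overlapping task has the following property. At every accuracy $a\le1-\epsilon$, two even common-cause modules of that accuracy have the same order-$k$ rates, and their benefits are at least $2a-1-\epsilon$ and at most $-1+\epsilon$.*

*Proof.* For $k\le P/2$ there are at most $2^{h_2(k/P)P}$ rates. So Theorem 2(a) applies once $k/P$ is small enough.

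Conversely, the rates determine the law of $X\cap S$ for an independent uniform $k$-set $S$. Lemma 3 gives $R_k\le(P-k)/(P+k)$. This proves (a).

For (b), the two modules constructed for Theorem 2(a) have a common accuracy $a_0\ge1-\epsilon$. Give each weight $a/a_0\ge a$ and put the remaining mass on $[P]$. ∎

In this task, the sign of the benefit is undetermined at every accuracy in $(\frac12+\epsilon,1-\epsilon]$. At accuracies up to $\frac12$, acting never pays.

The unit structure of Proposition 2 of [1] helps much more. A *unit task of width $m$* is

$$B(X)=1-2\sum_u w_u\,\phi_u(|X\cap C_u|).$$

Here the $w_u$ form a probability vector and $1\le|C_u|\le m$. Each $\phi_u$ is non-decreasing from $\phi_u(0)=0$ to $\phi_u(|C_u|)=1$, and is concave or convex. The two kinds may be mixed.

**Theorem 3 (The rate for units).** *There are absolute constants $c,C>0$ such that every unit task of width $m$ has $R_k\le Cm/k^2$. If $m\le P$ and $1\le k\le cm$, some task with one concave unit of size $m$ has $R_k^{\rm cc}\ge c\min\{1,m/k^2\}$.*

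*Proof.* We use three published facts, with absolute constants.

- For $1\le j\le n$ and $\delta\le1/3$, the function $\mathbf 1[|x|\ge j]$ on $n$ bits is uniformly within $\delta$ of a polynomial of degree at most $C_1(\sqrt{jn}+\sqrt{n\ln(1/\delta)})$ ([7, Theorem 1] with [19]).
- For $1\le t\le m/2$, approximating $\mathbf 1[|x|<t]$ on $m-1$ bits within $1/3$ requires degree at least $c_0\sqrt{tm}$ [19].
- An even, $2\pi$-periodic, $\Lambda$-Lipschitz function of $\theta$ is uniformly within $O(\Lambda/k)$ of a polynomial of degree $k$ in $\cos\theta$ (Jackson's theorem [20]).

*Upper bound.* Since $R_k\le E_k$ and $E_k$ is convex, it suffices to approximate one unit, of size $n\le m$. Replacing $\phi(s)$ by $1-\phi(n-s)$ reduces the convex case to the concave case.

Let $\psi_t(s)=\min(s/t,1)$. If a concave $\phi$ has increments $d_1\ge\dots\ge d_n\ge d_{n+1}=0$, then $\phi=\sum_{t=1}^n t(d_t-d_{t+1})\psi_t$, a convex combination. Put $K=k^2/n$ and $c_1=1/(4C_1^2)$. We show that each $\psi_t$ can be approximated within $O(1/K)$. This is trivial if $c_1K<2$, so assume $c_1K\ge2$.

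If $t\le c_1K$, write $\psi_t(s)=t^{-1}\sum_{j=1}^t\mathbf 1[s\ge j]$. The first fact gives degree at most $k$ and error at most $e^{-c_1K}\le1/(c_1K)$.

If $t>c_1K$, substitute $s=n(1-\cos\theta)/2$. Then $|ds/d\theta|=\sqrt{s(n-s)}\le\sqrt{tn}$ wherever $s\le t$, so $\psi_t$ is $\sqrt{n/t}$-Lipschitz in $\theta$. Jackson's theorem gives error $O(1/\sqrt{tK})=O(1/K)$.

*Lower bound.* Let $t=\lceil2k^2/(c_0^2m)\rceil$, which is at most $m/2$ if $c$ is small. Take $B=1-2\psi_t(|X\cap[m]|)$.

Suppose that $p$ has degree at most $k$ and is within $1/(6t)$ of $\psi_t(|X\cap[m]|)$. Set the variables outside $[m]$ to zero. Then $t\,(p(x,1)-p(x,0))$ is within $1/3$ of $\mathbf 1[|x|<t]$ on $m-1$ bits. This forces $k\ge c_0\sqrt{tm}\ge\sqrt2\,k$, a contradiction.

Hence $E_k(B)>1/(3t)$, and Theorem 1(a) gives $R_k^{\rm cc}\ge1/(33t)$. ∎

## 6 Discussion

**Measure the distance to low degree.** On a normalized task, $E_k(B)$ tells a designer, up to a constant, what stopping at order $k$ costs. Knowing that errors have common causes changes only that constant.

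**The sign of damage is not enough.** Overlap and compounding predict the direction in which association moves the benefit [1], but they do not make that benefit cheap to certify. Units do. For $\epsilon$ between a large multiple of $1/m$ and a small constant, order $\Theta(\sqrt{m/\epsilon})$ is necessary and sufficient for regret $\epsilon$, whatever the size of the team.

**Limitations and future work.** Like the theorem of [1], our results assume exact knowledge of $B$ and of the rates, and concern the worst module in a class. Theorem 2 is asymptotic and gives no useful number for twelve beliefs. We do not determine the best constant for common-cause modules or the worst-case regret on overlapping tasks at a fixed ratio $k/P$. Our MTP$_2$ statement is qualitative only.

## Appendix A. Optimality of the constant in Theorem 1(b)

**Setting.** Both appendices use two standard facts.

*Radon.* If $L\ge d+2$, every continuous map from probability vectors on $L$ points to $\mathbb R^d$ takes the same value at two vectors with disjoint supports. This is the topological Radon theorem [21].

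*Packing.* For $0<\theta<1/2$, there are at least $2^{(1-h_2(\theta))2N}/(4N+2)$ complementary pairs of $N$-subsets of $[2N]$ such that any two distinct sets among them satisfy $|A\triangle A'|>2\theta N$. To see this, choose pairs greedily. There are at least $2^{2N}/(2N+1)$ candidate sets, and each chosen pair excludes at most $2\cdot2^{h_2(\theta)2N}$ of them.

*Proof.* By reflection, assume $G\ge H$. Fix $\epsilon>0$.

*Step 1: the task.* Choose a univariate polynomial $\phi$ with $\phi(0)=G$, $\phi(1/2)=0$ and $\phi(1)=-H$, such that

$$\phi\ge G-\epsilon\ \text{ on }[0,1/3],\qquad \phi\ge-H-\epsilon\ \text{ on }[0,1].$$

To obtain one, approximate a piecewise linear function by the Weierstrass theorem and correct the three values with a small quadratic.

Let $P=2N$ and $k=\lceil P^{2/3}\rceil$. Let $\mathcal A$ consist of the sets of a packing with $\theta=1/3$. Distinct members intersect in fewer than $P/3$ elements. For large $P$, we have $\deg\phi\le k$ and $P/k^2\le\epsilon^2$, and $|\mathcal A|$ exceeds the number of order-$k$ rates by at least two.

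By Radon, two modules on $\mathcal A$ with disjoint supports have the same rates. Let $g$ be $1$ on the first support, $-1$ on the second and $0$ elsewhere. Define

$$p(X)=\phi(|X|/P),\qquad B=p+\epsilon g.$$

This task has end values $G$ and $-H$, and $R_k(B)\ge\epsilon$.

Now let $\mu\sim_k\nu$ be associated, with $B(\mu)>0>B(\nu)$. Then $p(\mu)=p(\nu)\le\epsilon$, and

$$\min\{B(\mu),-B(\nu)\}\le\frac{B(\mu)-B(\nu)}2\le\frac\epsilon2\sum_{A\in\mathcal A}|\mu(A)-\nu(A)|.\tag{5}$$

*Step 2: heavy patterns cancel.* Let $T_k$ be the Chebyshev polynomial. For a fixed $A$, the function

$$X\longmapsto T_k\!\left(\frac{P-|X\triangle A|}{P-1}\right)\Big/\;T_k\!\left(\frac P{P-1}\right)$$

has degree at most $k$ and equals 1 at $A$. Elsewhere its absolute value is at most $P/k^2$, because $|T_k|\le1$ on $[0,1]$ and $T_k(1+x)\ge1+k^2x$ for $x\ge0$. Hence $|\mu(A)-\nu(A)|\le2\epsilon^2$.

Call $A\in\mathcal A$ *heavy* if $\mu(A)+\nu(A)>\epsilon$, and *light* otherwise. There are at most $2/\epsilon$ heavy sets, so they contribute at most $4\epsilon$ to the sum in (5).

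*Step 3: association limits the light patterns.* Let $w$ be the $\mu$-mass of the light sets. Let $u$ be the $\mu$-mass of $\mathcal D_0=\{X:|X|\le P/3\}$, and put $v=1-u-w$.

Split the light sets into two groups, each of mass at least $(w-\epsilon)_+/2$, by always adding to the lighter group. For $i=1,2$, let $\mathcal D_i$ consist of $\mathcal D_0$ and all subsets of members of group $i$. These events are decreasing, so their covariance is non-negative. Their intersection is $\mathcal D_0$, and the complement of their union has mass at most $v$.

Identity (3) now gives the first inequality below. The second follows from $\epsilon\ge p(\mu)\ge(G-\epsilon)u-(H+\epsilon)v$.

$$(w-\epsilon)_+^2\le4uv,\qquad Gu-Hv\le2\epsilon.\tag{6}$$

Let $W(\epsilon)$ be the largest $w$ among probability vectors $(u,w,v)$ that satisfy (6). The same argument bounds the light mass of $\nu$ by $W(\epsilon)$. So (5) and Lemma 1 give

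$$R_k^{\rm as}(B)\le\epsilon\,(W(\epsilon)+2\epsilon)\le(W(\epsilon)+2\epsilon)\,R_k(B).$$

*Step 4: the limit.* By compactness, $\limsup_{\epsilon\to0}W(\epsilon)\le W(0)$. At $\epsilon=0$, the second inequality of (6) gives $u\le(1-w)H/(G+H)\le(1-w)/2$. The function $u\mapsto u(1-w-u)$ increases on this range, so

$$w^2\le4u(1-w-u)\le\frac{4GH(1-w)^2}{(G+H)^2}.$$

This rearranges to $w\le\kappa$. ∎

## Appendix B. Proof of Theorem 2

**Setting.** Reflection exchanges overlapping and compounding tasks, and it turns a summary into another of the same dimension. We therefore treat overlapping tasks only. They come from the following construction of Balcan and Harvey [16], for which we include a proof.

**Lemma 4 (Planting cheap patterns).** *Let $\mathcal A$ be a family of $N$-sets, let $0<\Delta\le N$, and let $\tau\ge1$ be an integer. For $J\subseteq\mathcal A$, write $A_J=\bigcup_{A\in J}A$ and $g(J)=|A_J|-\Delta|J|$. Suppose that*

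$$g(J)\ge N-\Delta\ \text{ for }1\le|J|\le\tau,\qquad g(J)\ge N\ \text{ for }\tau<|J|\le2\tau.$$

*Then for every $\mathcal A^+\subsetneq\mathcal A$ there is an overlapping task $1-2f$ with $f=1-\Delta/N$ on $\mathcal A^+$ and $f=1$ on $\mathcal A\setminus\mathcal A^+$.*

*Proof.* Put $\Phi(X,J)=|X\cup A_J|-\Delta|J|$ and

$$\rho(X)=\min\Big\{N,\ \min_{J\subseteq\mathcal A^+,\ |J|\le\tau}\Phi(X,J)\Big\}.$$

This function is non-decreasing, and $\rho(\emptyset)=0$.

If $A\in\mathcal A^+$, then $\Phi(A,\{A\})=N-\Delta$ and no term is smaller. If $A\in\mathcal A\setminus\mathcal A^+$, then $\Phi(A,J)=g(J\cup\{A\})+\Delta\ge N$ for every admissible $J$. So $f=\rho/N$ has the stated values, and it equals 1 on the full set.

For submodularity, take two sets $X,Y$. If $\rho(X)=N$ or $\rho(Y)=N$, the inequality follows from monotonicity. Otherwise let $J$ and $K$ attain the two minima. Counting elements gives

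$$\Phi(X,J)+\Phi(Y,K)\ge\Phi(X\cup Y,J\cup K)+\Phi(X\cap Y,J\cap K).$$

The last term is at least $\rho(X\cap Y)$. The term before it is at least $\rho(X\cup Y)$. This holds by definition if $|J\cup K|\le\tau$, and otherwise because the term is at least $g(J\cup K)\ge N$. ∎

The constructions below may use slightly fewer than $P$ beliefs. Each remaining belief copies the error of the first one, and the task ignores it. This keeps modules even and common-cause.

**Proof of (a).**

*Step 1: nearly disjoint shocks.* Choose an integer $\tau\ge3$ with $4\ln\tau/\tau\le\epsilon$. Put $q=8\tau^2$ and $N=\lfloor P/q\rfloor$, and index beliefs by $[N]\times\mathbb Z_q$. Each word $y\in\mathbb Z_q^N$ partitions them into the sets

$$A_{y,b}=\{(i,y_i+b):i\in[N]\},\qquad b\in\mathbb Z_q.$$

Say that $y$ and $y'$ *clash* if some $|A_{y,b}\cap A_{y',b'}|$ is at least $N/\tau^2$. For fixed $y$ and uniform $y'$, this size depends on $b,b'$ only through $b-b'$ and has law $\mathrm{Bin}(N,1/q)$. By the Chernoff bound, a clash has probability at most $q(e/8)^{N/\tau^2}\le qe^{-N/\tau^2}$.

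Greedy selection therefore gives $L\ge e^{N/\tau^2}/q$ words, no two of which clash. With $c=1/(9\tau^4)$, we have $L\ge e^{cP}+2$ for large $P$.

Let $\mathcal A$ contain all sets of these words, and put $\Delta=(1-2/\tau)N$. For $j=|J|\le2\tau$,

$$g(J)\ge\frac{2jN}\tau-\binom j2\frac N{\tau^2}\ge\frac{jN}\tau.$$

Together with $g(J)=N-\Delta$ for $j=1$, this verifies the hypotheses of Lemma 4.

*Step 2: two modules with one summary.* Let $z$ be a probability vector on the chosen words. Give each $A_{y,b}$ an independent Poisson count of mean $z_y\ln\tau/q$. Let $\mu_z$ be the law of the union of the sets with a positive count.

This module is common-cause and depends continuously on $z$. Each belief lies in exactly one set of each word, so every belief has accuracy $a_0=\tau^{-1/q}\ge1-\epsilon$. Radon, applied to $z\mapsto\Sigma(\mu_z)$, gives $z^+$ and $z^-$ with disjoint supports and equal summaries.

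*Step 3: a task that separates them.* Apply Lemma 4, with $\mathcal A^+$ the sets of the words in the support of $z^+$. Under either module, the total count is Poisson with mean $\ln\tau$.

Under $\mu_{z^+}$, every counted set has $f=2/\tau$. Subadditivity gives $f(\mu_{z^+})\le2\ln\tau/\tau$. Under $\mu_{z^-}$, any counted set forces $f=1$, so $f(\mu_{z^-})=1-1/\tau$. Therefore

$$B(\mu_{z^+})\ge1-\frac{4\ln\tau}\tau\ge1-\epsilon,\qquad B(\mu_{z^-})=-1+\frac2\tau\le-1+\epsilon.$$

Lemma 1 completes the proof. ∎

**Proof of (b).**

*Step 1: the lower bound.* Put $N=\lfloor P/2\rfloor$. Take a packing with $\theta=8\epsilon$, which has $L\ge2^{(1-h_2(8\epsilon)-o(1))P}$ complementary pairs. Distinct sets in it satisfy $|A\cup A'|>N+8\epsilon N$. So Lemma 4 applies with $\tau=1$ and $\Delta=4\epsilon N$.

For a probability vector $z$ on the pairs, let $\sigma_z$ draw a pair from $z$ and then one of its two sets uniformly. This module is even. Put

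$$b=\frac{2+4\epsilon}e-1\in(-0.27,0),\qquad t=\frac1{1-b}>0.78,\qquad \mu_z=t\,\widetilde\sigma_z+(1-t)\,\delta_\emptyset .$$

By Lemma 2(b), each $\mu_z$ is even and common-cause.

If $\Sigma$ has dimension at most $L-2$, Radon gives $z^+$ and $z^-$ with disjoint supports and $\Sigma(\mu_{z^+})=\Sigma(\mu_{z^-})$. Let $\mathcal A^+$ contain the sets in the pairs that support $z^+$. The task of Lemma 4 has $B(\sigma_{z^+})=-1+8\epsilon$ and $B(\sigma_{z^-})=-1$.

It follows that $B(\widetilde\sigma_{z^\pm})=b\pm4\epsilon/e$ and $B(\mu_{z^\pm})=\pm4t\epsilon/e$. Since $4t>e$, the regret exceeds $\epsilon$. Hence $D^{\rm cc}(P,\epsilon)\ge L-1$.

*Step 2: a sparse family for the upper bound.* Put

$$\pi=P^2\Big/\min_{P/4<s\le P}\binom s{\lfloor\epsilon s\rfloor}=2^{-(h_2(\epsilon)/4+o(1))P}.$$

Form $\mathcal F$ by keeping each pattern independently with probability $\pi$. For $|X|=s>P/4$, let $\mathcal F_X$ be the members of $\mathcal F$ obtained from $X$ by deleting exactly $\lfloor\epsilon s\rfloor$ elements.

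The size of $\mathcal F_X$ is binomial with mean $M_X\ge P^2$. For $i\in X$, the number of its members that omit $i$ is binomial with mean at most $\epsilon M_X$. By the Chernoff bound, the first number is at least $0.9M_X$ and the second is at most $1.35\epsilon M_X$, except with probability $2e^{-\Omega(\epsilon P^2)}$.

There are at most $P2^P$ pairs $(X,i)$. By Markov's inequality, $|\mathcal F|\le2\pi2^P$ with probability at least $1/2$. So for large $P$, some $\mathcal F$ meets all these bounds.

*Step 3: the summary.* Fix such an $\mathcal F$. If $|X|>P/4$, let $Y$ be uniform on $\mathcal F_X$. Otherwise let $Y=X$. Each element of $X$ is retained with probability at least $1-1.5\epsilon$.

Let $\Sigma(\mu)$ be the law of $Y$, which is linear in $\mu$. Lemma 3 bounds the regret on every overlapping task by $1.5\epsilon/(2-1.5\epsilon)\le\epsilon$. The dimension is at most

$$2\pi2^P+2^{h_2(1/4)P}=2^{(1-h_2(\epsilon)/4+o(1))P},$$

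because $h_2(1/4)<0.82<1-h_2(\epsilon)/4$ for $\epsilon<1/16$. ∎
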